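# Necessity of Near Orthogonality for Benign Overfitting in Binary Linear Classification

Claude

*Autonomous unpublished manuscript*

**Abstract.** Linear classifiers can fit noisy labels perfectly and still predict optimally. The standard explanation of this "benign overfitting" is geometric: once a few directions are removed, the training points are nearly orthogonal. Outside Gaussian-type models, it has been unclear whether this geometry is necessary. We prove that it is. For an arbitrary joint distribution of covariates and noisy labels, if the maximum margin classifier overfits benignly and its normalized margin is of order $n^{-1/2}$, then the covariates are nearly orthogonal modulo a subspace of dimension $o(n)$. No independence of coordinates, moment condition or anti-concentration is assumed. For well-conditioned designs and learnable targets the converse also holds. Under uniform integrability, benign overfitting is then decided by the covariance spectrum alone, through the criterion known from Gaussian regression. The order $n^{-1/2}$ is sharp. If the margin may be smaller by any unbounded factor, there are mixture models that overfit benignly without near orthogonality.

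**Keywords:** benign overfitting, binary classification, inverse theorem, maximum margin, universality.

## 1. Introduction

Large neural networks are often trained until they reproduce every label, including the wrong ones, and they can predict well regardless (Zhang et al., 2017). The same behavior, called benign overfitting, occurs in linear regression (Bartlett et al., 2020). It is usually explained by splitting the fitted function in two. A simple part does the predicting, and a spiky part absorbs the noise while being invisible at new points (Bartlett, Montanari and Rakhlin, 2021). This paper asks whether that is the only possible explanation for the maximum margin classifier.

**Near orthogonality in linear classification: existing results.** Chatterji and Long (2021), Cao et al. (2021) and Wang and Thrampoulidis (2022) established benign overfitting for (sub-)Gaussian mixtures. Hashimoto, Volgushev and Zwiernik (2025), whose work is our starting point, isolated what such proofs need. They showed that light tails and equal norms can be dropped, and that near orthogonality of the noise vectors, with a suitable signal, is enough. Frei et al. (2023) also work under near orthogonality. Shamir (2022), Zhou et al. (2022) and Tsigler et al. (2025) allow a small number of additional dominant directions. The last authors, who study ridge and least squares classifiers, suggest that this structure is necessary.

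Necessity has been proved only in much narrower models; see Table 1. Recent extensions of the theory, such as Barzilai and Shamir (2026) and Adamczak et al. (2026), concern regression under independence or concentration assumptions. An identity-plus-low-rank approximation of the Gram matrix also appears in Laitinen Imanov et al. (2026).

*Table 1. Results on the role of near orthogonality.*

| Setting | Sufficiency | Necessity or failure |
|---|---|---|
| Regression, independent sub-Gaussian coordinates | Bartlett et al. (2020) | Bartlett et al. (2020) |
| Regression, Sobolev kernels | Haas et al. (2023) | Rakhlin and Zhai (2019), Haas et al. (2023) |
| Noisy classification, mixtures | Hashimoto et al. (2025), Tsigler et al. (2025) | Gaussian case with $p\asymp n$: Wen et al. (2023) |
| Noisy classification, general distributions | Shamir (2022), Theorem 3.3 | Theorem 3.1 |

The bottom right entry does not follow from lower bounds for regression. Those show that predictions fluctuate, and a fluctuation that does not change the sign costs a classifier nothing. Gaussian tails turn every fluctuation of constant size into errors. For dependent or bounded features, such as those of a kernel, there is no comparable argument.

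**Overview of the main contributions.** Our main result is an inverse theorem: under a margin condition, benign overfitting implies near orthogonality modulo $o(n)$ directions. If the latter fails, the classifier is confidently wrong with non-vanishing probability. The margin condition can be replaced by boundedness of the scores together with a mild condition on scales.

For well-conditioned designs we deduce a necessary and sufficient condition that involves only the covariance spectrum. Benign overfitting is thus universal in a strict sense. With a learnable target, two such designs with the same covariance either both overfit benignly or both fail to.

Finally, we show that the margin condition is sharp, by exhibiting a second mechanism of benign overfitting.

Section 2 introduces the models. Section 3 states the results and sketches the main proof, and Section 4 gives the geometric picture. Appendix A treats a kernel example. Complete proofs are in the supplement.

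## 2. Setting and Notations

Most of our results concern the following general model.

**(G)** For each $n$, the pair $(x,y)$ has an arbitrary distribution on $\mathbb R^p\times\{-1,1\}$, where $p=p_n$. The regression function $m(x)=\mathbb E[y\mid x]$ satisfies
$$\frac1{|m(x)|\,(1-|m(x)|)}=O_P(1).\tag{2.1}$$
The sample consists of $n$ i.i.d. copies $(x_i,y_i)$, independent of the test pair $(x,y)$.

Condition (2.1) says that at most points the label is neither deterministic nor a fair coin. We also consider the mixture model of Hashimoto et al. (2025).

**(M)** Here $x=y^*\mu+z$, where $y^*$ is a uniform sign, $z$ is independent of $y^*$, and $\mu$ is deterministic. The label $y$ is $y^*$ flipped independently with a fixed probability $\eta\in(0,1/2)$.

If some classifier has test error tending to $\eta$ in (M), then $|m(x)|\to1-2\eta$ in probability, so (M) is a case of (G).

For $k\le n$, the maximum margin classifier on the first $k$ observations and its *score* are
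$$\hat w_k=\arg\min\{\|w\|:\ y_i\langle w,x_i\rangle\ge1\text{ for all }i\le k\},\qquad f_k(x)=\langle\hat w_k,x\rangle .$$
We set $\hat w_k=0$ if the data are not separable, and write $\hat w=\hat w_n$. Gradient descent on the logistic loss converges to $\hat w$ in direction (Soudry et al., 2018). Let $w_{\rm LS}$ be the minimum norm solution of the equations $\langle w,x_i\rangle=y_i$. In statements about $w_{\rm LS}$, "separable" means that these equations are solvable, and $f_k$ denotes its score.

A classifier *overfits benignly* if the data are separable with probability tending to one and its test error minus the Bayes risk tends to zero in probability. By (2.1), this implies
$$\mathbb P\big(m(x)f_n(x)<0\big)\to0.\tag{2.2}$$

The geometric property of interest is the following.

**(NO)** There are deterministic subspaces $W$ of dimension $o(n)$, with $\mathbb P(x\in W)\to0$, such that the directions $u(x)=\Pi_{W^\perp}x/\|\Pi_{W^\perp}x\|$ satisfy
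$$\sum_{i=1}^n\langle u(x),u(x_i)\rangle^2\to0\quad\text{in probability.}$$

This is an averaged form of the near orthogonality event $E_1$ of Hashimoto et al. (2025). It places no restriction on norms. For isotropic Gaussian covariates it holds exactly when $p/n\to\infty$.

**Notations.** All objects depend on $n$. We write $\Pi_V$ for the orthogonal projection onto $V$, and $X$ for the matrix with rows $x_i$. The direction of the zero vector is zero. We put
$$d_k(x)=\operatorname{dist}\big(x,\operatorname{span}(x_1,\dots,x_k)\big).$$
The statement $A=O_P(B)$ means $\lim_{T\to\infty}\limsup_n\mathbb P(|A|>TB)=0$. A sequence of events is *negligible* if its probability tends to zero. The symbols $\mathbb P_x$ and $\mathbb E_x$ refer to the test point only. For a function $\zeta$ of $x$, we write $\zeta_i=\zeta(x_i)$.

## 3. Main Results

### 3.1. Necessity of near orthogonality

The theorem holds under either of two hypotheses. The second uses the following conditions, of a single scale and of bounded scores.

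**(SS)** There are deterministic subspaces $V_0$ of dimension $O(n)$ and numbers $\sigma_n\ge0$ such that $\operatorname{dist}(x,V_0)=O_P(\sigma_n)$ and $\sigma_n=O_P(d_{n-1}(x))$.

**(BS)** We have $f_{k_n}(x)=O_P(1)$ whenever $k_n\le n$ and $k_n/n\to1$.

**Theorem 3.1.** *Consider model (G). Suppose the data are separable with probability tending to one and one of the following holds.*

*(i) There are deterministic subspaces $V_0$ of dimension $o(n)$ and numbers $\sigma_n>0$ such that $\operatorname{dist}(x,V_0)=O_P(\sigma_n)$ and $\sigma_n\|\hat w\|=O_P(\sqrt n)$.*

*(ii) Conditions (SS) and (BS) hold.*

*If (NO) fails, then for every $\varepsilon>0$,*
$$\limsup_{n\to\infty}\ \mathbb P\big(\operatorname{sgn}(m(x))\,f_n(x)\le-1+\varepsilon\big)>0.$$
*In particular, if $\hat w$ overfits benignly, then (NO) holds. Under (ii), the same is true for $w_{\rm LS}$.*

The proof is given in Section S4.

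For $\|x\|\le1$, condition (i) holds if the margin $1/\|\hat w\|$ is of order $n^{-1/2}$. With noisy labels this is the largest possible order, because
$$\sum_i(1-y_im(x_i))\le\Big\langle\hat w,\sum_i(y_i-m(x_i))x_i\Big\rangle=\|\hat w\|\,O_P(\sqrt n).$$
In model (M) one can take $V_0=\operatorname{span}(\mu)$, so the signal may be arbitrarily large.

Condition (SS) is mild. It holds if $p=O(n)$, with $V_0=\mathbb R^p$ and $\sigma_n=0$. It also holds, whatever the spectrum, if $x$ has second moments and
$$\sup_{n,u}\mathbb P\big(\langle u,x\rangle^2<\varepsilon\,\mathbb E\langle u,x\rangle^2\big)\to0\quad\text{as }\varepsilon\to0 .$$
To see this, let $V_0$ be spanned by the $n$ leading eigenvectors of $\mathbb Exx^\top$, and let $\sigma_n^2$ be the sum of the other eigenvalues. Expand $d_{n-1}(x)^2$ in an orthonormal basis of the complement of the sample. Its conditional mean is at least $\sigma_n^2$, and Markov's inequality bounds the total weight of the terms that are far below their means.

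Since (NO) forces $p/n\to\infty$ by Lemma S2.2, the case $p=O(n)$ gives a statement with no assumption on the covariates.

**Corollary 3.2.** *In model (G), benign overfitting with (BS) requires $p/n\to\infty$.*

### 3.2. A universal criterion for well-conditioned designs

We now give a converse. It uses conditions of good conditioning, learnability and effective rank.

**(WC)** There are deterministic subspaces $V_0$ of dimension $o(n)$ and numbers $\sigma_n>0$ such that $\operatorname{dist}(x,V_0)=O_P(\sigma_n)$ and $\sigma_n^2=O_P(\lambda_{\min}(XX^\top))$.

**(L)** There are deterministic $w^*$ with $\sigma_n^2\|w^*\|^2=o(n)$ and $\mathbb E(\langle w^*,x\rangle-m(x))^2\to0$.

**(ER)** The eigenvalues $\lambda_1\ge\lambda_2\ge\cdots$ of $\Sigma$ satisfy $\sum_{j>k}\lambda_j\big/(n\lambda_{k+1})\to\infty$ for some $k=o(n)$.

Condition (ER) is a restatement of the vanishing of the variance term in the regression theorem of Bartlett et al. (2020).

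**Theorem 3.3.** *Consider model (G) under (WC), and let $w$ be $\hat w$ or $w_{\rm LS}$.*

*(a) If $w$ overfits benignly, then (NO) holds.*

*(b) If (NO) and (L) hold, then $\langle w,x\rangle-m(x)\to0$ in probability, and $w$ overfits benignly.*

*(c) If $\Sigma=\mathbb Exx^\top$ exists and $\operatorname{dist}(x,V_0)^2/\sigma_n^2$ is uniformly integrable, then (NO) is equivalent to (ER).*

Part (b) is close in spirit to the squared hinge analyses of Shamir (2022) and Zhou et al. (2022). The former assumes a much stronger form of orthogonality, and the latter assumes Gaussian covariates. The theorem does not require $\hat w=w_{\rm LS}$. It shows that, under (WC) and (L), the two classifiers succeed or fail together.

**Corollary 3.4.** *Consider model (M) with $\Sigma=\mathbb Ezz^\top$. Suppose that (WC) holds and that $\operatorname{dist}(x,V_0)^2/\sigma_n^2$ is uniformly integrable. If the test error of $\hat w$ tends to $\eta$, then $\Sigma$ satisfies (ER). Conversely, the test error tends to $\eta$ if (ER) holds and*
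$$\mu^\top(\Sigma+\sigma_n^2I/n)^{-1}\mu\to\infty .$$

Within this class, benign overfitting for one signal and one noise level therefore implies it for all strong signals and all noise levels. Theorem 3.3 and Corollary 3.4 are proved in Section S5.

### 3.3. Benign overfitting without near orthogonality

The order $\sqrt n$ in (i) cannot be increased, and (BS) cannot be dropped from (ii).

**Theorem 3.5.** *Fix $\eta\in(0,1/2)$ and any sequence $\omega_n\to\infty$. There is a model (M) with $\|\mu\|=1$, symmetric $z$ and $\mathbb E\|z\|^4\le4$ such that:*

1. *(SS) holds with $V_0=\{0\}$ and $\sigma_n=1$;*
2. *with probability tending to one, the data are separable and $\|\hat w\|\le\omega_n\sqrt n$;*
3. *the test error of $\hat w$ tends to $\eta$ in probability;*
4. *(NO) fails.*

The proof is given in Section S6.

### 3.4. Proof sketch of Theorem 3.1

Change signs so that the correct label is $+1$. A compactness argument gives an orthogonal splitting $x=v+\zeta$. The part $v$ is close to subspaces of dimension $O(n)$, while $\zeta$ is nearly orthogonal to all such subspaces. Put $s=\|\zeta\|^2$.

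The main tool is a *twin principle* (Proposition S3.2). Take the score of a training point and subtract the contribution of its own $\zeta_i$. If the result is low for a positive fraction of the sample, then the score is almost as low at a non-negligible set of test points. The reason is a count. Up to small errors, there are only $e^{O(n)}$ possible scores on the part $v$. On the other hand, a given negligible set contains a positive fraction of the sample with super-exponentially small probability.

Now add a mislabeled point to the sample at a place where the score is $f$. Its twins have a score $f'$ with
$$1+f'\le(1+f)_+\,s/d^2$$
up to a small error, where $d$ is the distance from the point to the span of the others. We then add a mislabeled point at a twin, and repeat.

If (NO) fails, we can start where $d^2-s$ is bounded below. This gap may shrink as points accumulate. Applying the twin principle simultaneously to certain quadratic features shows that it is still at least $c/(j+1)$ after $j$ steps. Since the harmonic series diverges, the score is driven down to $-1+\varepsilon$.

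## 4. Geometry behind the Two Mechanisms

One example illustrates both Theorem 3.1 and Theorem 3.5. In model (M), let $z=\pm(e_I+e'_{I'})$, where $\mu$ and the vectors $e_i,e'_i$ are orthonormal. The "cell" $I$ is uniform on $n$ values, and $I'$ is uniform on $n^3$ values. Every observation has a private coordinate, which could absorb a wrong label harmlessly. But observations often share a cell, so (NO) fails.

Let $t=\langle\hat w,\mu\rangle$. Consider a test point with $y^*=1$ whose cell contains exactly $j$ training points. Suppose they have the same signs as the test point and are all mislabeled. Minimizing the norm gives
$$1+f_n(x)=\frac{1+t}{j+1}.$$
Each additional neighbor lowers the score by less than the previous one, but together they can bring it arbitrarily close to $-1$. This is the recursion of Section 3.4.

The test point is misclassified once $j>t$. If $t$ stays bounded, such cells have positive frequency and overfitting is harmful. If $t\to\infty$, they disappear, even though the fitted noise still changes many scores by a constant factor. In Theorem 3.5, a vanishing fraction of further observations forces $t\to\infty$. Removing these few observations destroys benign overfitting.

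## 5. Discussion and future directions

We have shown that near orthogonality is necessary for benign overfitting at margins of order $n^{-1/2}$, and that it is not necessary below that order. Three questions remain. First, our argument uses compactness and gives no explicit lower bound on the excess risk. Second, the converse assumes a learnable target. It therefore does not cover the weak signals treated by Hashimoto et al. (2025), although the necessity theorem does. Third, we do not know whether (SS) can be removed from condition (ii), or whether $p/n\to\infty$ remains necessary when the scores diverge.

## Appendix A. The Gaussian kernel on the hypercube

Let $u$ be uniform on $\{-1,1\}^d$. Let $x$ be its feature vector for the kernel $\exp(\langle u,u'\rangle/d)$, which is a multiple of the Gaussian kernel. Suppose that $n\to\infty$ and $n\le d^C$.

We have $\|x\|^2=e$. By Hoeffding's inequality, $|\langle u_i,u_j\rangle|/d\le d^{-1/3}$ for all $i\ne j$ with probability tending to one. Each Taylor term of the kernel matrix is positive semidefinite. For a fixed degree $\ell>3C$, the corresponding term has smallest eigenvalue at least $1/(2\,\ell!)$ by Gershgorin's theorem. Hence (WC) holds.

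The identity
$$\exp(\langle u,u'\rangle/d)=\cosh(1/d)^d\prod_j\big(1+\tanh(1/d)u_ju_j'\big)$$
shows that $\Sigma$ has eigenvalues $(1+o(1))d^{-\ell}$ with multiplicities $\binom d\ell$. For each integer $\ell\ge1$, Theorem 3.3 now gives two conclusions about the hard-margin support vector machine in model (G).

- If $n\asymp d^\ell$, it does not overfit benignly, however simple the target is.
- If $d^\ell\ll n\ll d^{\ell+1}$, it overfits benignly whenever $m$ is within $o(1)$ in $L^2$ of a polynomial of degree $\ell$.

## References

Adamczak, R., Lecué, G., Shang, Z. and Strzelecka, M. (2026). Benign overfitting property of the minimum $\ell_q$-norm interpolant estimator in regression problem via feature space decomposition. arXiv:2610.24350.

Amelunxen, D., Lotz, M., McCoy, M. and Tropp, J. (2014). Living on the edge: phase transitions in convex programs with random data. *Inf. Inference* 3.

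Bartlett, P., Long, P., Lugosi, G. and Tsigler, A. (2020). Benign overfitting in linear regression. *PNAS* 117.

Bartlett, P., Montanari, A. and Rakhlin, A. (2021). Deep learning: a statistical viewpoint. *Acta Numer.* 30.

Barzilai, D. and Shamir, O. (2026). Benign overfitting for general norms and distributions. arXiv:2609.33675.

Boucheron, S., Lugosi, G. and Massart, P. (2013). *Concentration Inequalities.* Oxford University Press.

Cao, Y., Gu, Q. and Belkin, M. (2021). Risk bounds for over-parameterized maximum margin classification on sub-Gaussian mixtures. *NeurIPS*.

Chatterji, N. and Long, P. (2021). Finite-sample analysis of interpolating linear classifiers in the overparameterized regime. *JMLR* 22.

Frei, S., Vardi, G., Bartlett, P. and Srebro, N. (2023). Benign overfitting in linear classifiers and leaky ReLU networks from KKT conditions for margin maximization. *COLT*.

Haas, M., Holzmüller, D., von Luxburg, U. and Steinwart, I. (2023). Mind the spikes: benign overfitting of kernels and neural networks in fixed dimension. *NeurIPS*.

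Hashimoto, I., Volgushev, S. and Zwiernik, P. (2025). Universality of benign overfitting in binary linear classification. arXiv:2501.10538.

Haussler, D. (1995). Sphere packing numbers for subsets of the Boolean $n$-cube with bounded Vapnik–Chervonenkis dimension. *J. Combin. Theory Ser. A* 69.

Laitinen Imanov, O. Y., Turhan, R. I. and Jafarli, I. (2026). A transport geometry of benign overfitting. arXiv:2604.08625.

Ollila, E. and Tyler, D. (2014). Regularized M-estimators of scatter matrix. *IEEE Trans. Signal Process.* 62.

Rakhlin, A. and Zhai, X. (2019). Consistency of interpolation with Laplace kernels is a high-dimensional phenomenon. *COLT*.

Shamir, O. (2022). The implicit bias of benign overfitting. *COLT*.

Soudry, D., Hoffer, E., Nacson, M., Gunasekar, S. and Srebro, N. (2018). The implicit bias of gradient descent on separable data. *JMLR* 19.

Tsigler, A., Chamon, L., Frei, S. and Bartlett, P. (2025). Benign overfitting and the geometry of the ridge regression solution in binary classification. arXiv:2503.07966.

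Vapnik, V. and Chapelle, O. (2000). Bounds on error expectation for support vector machines. *Neural Comput.* 12.

Wang, K. and Thrampoulidis, C. (2022). Binary classification of Gaussian mixtures: abundance of support vectors, benign overfitting, and regularization. *SIAM J. Math. Data Sci.* 4.

Wen, K., Teng, J. and Zhang, J. (2023). Benign overfitting in classification: provably counter label noise with larger models. *ICLR*.

Zhang, C., Bengio, S., Hardt, M., Recht, B. and Vinyals, O. (2017). Understanding deep learning requires rethinking generalization. *ICLR*.

Zhou, L., Koehler, F., Sur, P., Sutherland, D. and Srebro, N. (2022). A non-asymptotic Moreau envelope theory for high-dimensional generalized linear models. *NeurIPS*.

---

# Supplement

## S1. Standard tools

We write $P_k$ for the empirical measure of $k$ observations, $P$ for their law, and $\epsilon_i$ for independent uniform signs. All function classes below are indexed by subsets of Euclidean spaces, and we omit routine remarks on measurability. For the empirical process facts, see Boucheron et al. (2013).

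**(T1)** If $\mathbb E\|\xi\|^2\le\tau^2$, then projecting out the $N$ leading eigenvectors of $\mathbb E\xi\xi^\top$ leaves a second moment matrix of norm at most $\tau^2/N$. We call this *deflating $\xi$ by $N$ directions*.

**(T2)** For i.i.d. vectors $\xi_1,\dots,\xi_k$, symmetrization and contraction give
$$\mathbb E\sup_{u\in U}\sum_i|\langle u,\xi_i\rangle|\le k\sup_{u\in U}\mathbb E|\langle u,\xi\rangle|+2\,\mathbb E\sup_{u\in U}\Big\langle u,\sum_i\epsilon_i\xi_i\Big\rangle.\tag{S.1}$$
In particular, if $k\le n$, $\mathbb E\|\xi\|^2\le\tau^2$ and $\|\mathbb E\xi\xi^\top\|\le\tau^2/n$, then
$$\mathbb E\sup_{\|u\|\le1}\sum_i|\langle u,\xi_i\rangle|=\mathbb E\sup_{|c_i|\le1}\Big\|\sum_ic_i\xi_i\Big\|\le3\tau\sqrt n.\tag{S.2}$$

**(T3)** A $D$-dimensional linear space of functions has pseudo-dimension $D$. Composing with a monotone function, or multiplying by a fixed non-negative function, does not increase it. For every $P$, a class of $[0,1]$-valued functions of pseudo-dimension at most $D$ is covered by $e(D+1)(2e/r)^D$ balls of radius $r$ in $L^1(P)$ (Haussler, 1995).

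**(T4)** If $D\le\theta k$ with $\theta\le1/2$, such a class satisfies $\mathbb E\sup_g|P_kg-Pg|\le C\sqrt{\theta\log(1/\theta)}$. A class of sets with at most $e^h$ traces on any $k$ points satisfies $\mathbb E\sup|P_k-P|\le C\sqrt{(h+1)/k}$.

## S2. Diffuse vectors and splittings

We call a vector $\zeta=\zeta(x)$ *diffuse* if $\|\zeta\|=O_P(1)$ and there are deterministic sets $G_n$ with
$$\mathbb P(x\in G_n)\to1,\qquad n\,\|\mathbb E[\zeta\zeta^\top1_{G_n}]\|\to0 .$$
Sums and deterministic projections of diffuse vectors are diffuse. Truncating the norm at a slowly moving level gives two further facts. If $\zeta$ is diffuse and $1/\|\zeta\|=O_P(1)$, then its direction is diffuse. If the direction is diffuse and $\|\zeta\|=O_P(1)$, then $\zeta$ is diffuse.

**Lemma S2.1.** *Let $\zeta$ be diffuse.*

*(a) Let the vector $w$ and the subspace $U$ be independent of $x$, with $\|w\|=O_P(\sqrt n)$ and $\dim U=O(n)$. Then $\langle w,\zeta\rangle=o_P(1)$ and $\|\Pi_U\zeta\|=o_P(1)$.*

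*(b) Fix $B$ and put $\tilde\zeta=\zeta\,1\{x\in G_n,\|\zeta\|\le B\}$. Then*
$$\sup_{|b_i|,|c_j|\le1}\ \sum_{i\ne j}b_ic_j\langle\tilde\zeta_i,\tilde\zeta_j\rangle=o_P(n).$$

*Proof.* Part (a) follows by taking conditional second moments on $G_n$.

For (b), let $\Gamma=\mathbb E\tilde\zeta\tilde\zeta^\top$, so that $\|\Gamma\|=o(1/n)$ and $\operatorname{tr}\Gamma\le B^2$. The sum over $i\ne j$ is four times the average, over all sets $I\subset\{1,\dots,n\}$, of the sum over $i\in I$, $j\notin I$. Fix $I$ and condition on the points outside $I$. Apply (S.1) to the set of vectors $u_c=\sum_{j\notin I}c_j\tilde\zeta_j$. The expected supremum is at most
$$n\|\Gamma\|^{1/2}\,\mathbb E\sup_c\|u_c\|+2\,\mathbb E\sum_{j\notin I}\Big|\Big\langle\tilde\zeta_j,\sum_{i\in I}\epsilon_i\tilde\zeta_i\Big\rangle\Big|.$$
By (S.2), this is at most $3Bn\sqrt{n\|\Gamma\|}+2n\sqrt{n\operatorname{tr}\Gamma^2}=o(n)$. ∎

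**Lemma S2.2.** *(NO) holds if and only if there are deterministic subspaces $W$ of dimension $o(n)$ such that $\mathbb P(x\in W)\to0$ and the direction of $\Pi_{W^\perp}x$ is diffuse. This property persists when $W$ is enlarged by $o(n)$ dimensions.*

*Proof.* If the direction $u$ is diffuse, then $\mathbb E[1_{G_n}(x)\sum_i\langle u,u_i\rangle^2]\to0$, which gives (NO).

Conversely, assume (NO). Let $Y=\sum_i\langle u,u_i\rangle^2$ and $h=\mathbb E[Y\mid x]$. Since $\mathbb E[Y^2\mid x]\le h+h^2$, the Paley–Zygmund inequality gives $\mathbb P(Y\ge h/2\mid x)\ge h/(4+4h)$. Hence $h=o_P(1)$. Choose $\delta_n\to0$ such that $G_n=\{h\le\delta_n^3\}$ has probability tending to one. Then $\Gamma=\mathbb E[uu^\top1_{G_n}]$ satisfies $\operatorname{tr}\Gamma^2\le\delta_n^3/n$.

Let $W_1$ be spanned by the eigenvectors of $\Gamma$ with eigenvalue above $\delta_n/n$. Then $\dim W_1\le\delta_nn$ and $\mathbb E[\|\Pi_{W_1}u\|^21_{G_n}]\le\delta_n^2$. So $\Pi_{W_1^\perp}u$ is diffuse and has norm $1-o_P(1)$, and $W+W_1$ has the required property. The last claim follows from Lemma S2.1(a). ∎

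Let $\phi=\phi(x)$ take values in a Euclidean space. A *splitting* of $\phi$ is a decomposition $\phi=v+\zeta$, with $v=\Pi_{V^*}\phi$ for deterministic subspaces $V^*$, such that:

- $\zeta$ is diffuse;
- for every $\tau>0$ there are deterministic subspaces $V$ of dimension $O(n)$ with $\limsup_n\mathbb P(\operatorname{dist}(v,V)>\tau)<\tau$.

The direct sum of two splittings is a splitting. Existence follows from an energy increment argument of the kind used for regularity lemmas.

**Lemma S2.3.** *If $\operatorname{dist}(\phi,V_0)=O_P(1)$ and $\dim V_0=O(n)$, then along a subsequence $\phi$ has a splitting with $V^*\supset V_0$.*

*Proof.* Let $H_L=\{\operatorname{dist}(\phi,V_0)\le L\}$. Obtain $V_L$ from $V_{L-1}$ by adding the directions that deflate $\Pi_{V_{L-1}^\perp}\phi\,1_{H_L}$ by $L^3n$ directions. Then $\zeta^{(L)}=\Pi_{V_L^\perp}\phi$ satisfies
$$n\,\|\mathbb E[\zeta^{(L)}\zeta^{(L)\top}1_{H_L}]\|\le1/L.$$
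The numbers $b_{n,L}=\mathbb E\big[\|\zeta^{(L)}\|^2/(1+\|\zeta^{(L)}\|^2)\big]$ are non-increasing in $L$. Along a subsequence, $b_{n,L}\to b_L$ for every $L$, and $b_L\downarrow b$. Choose $L_n\to\infty$ so slowly that $b_{n,L_n}\to b$, and put $V^*=V_{L_n}$. Then $\zeta=\zeta^{(L_n)}$ is diffuse.

For fixed $L$ and large $n$ we have $\operatorname{dist}(v,V_L)^2=\|\zeta^{(L)}\|^2-\|\zeta\|^2$. Therefore
$$\limsup_n\mathbb E[\operatorname{dist}(v,V_L)^21_{H_K}]\le(1+K^2)^2(b_L-b).$$
Take first $K$ and then $L$ large. ∎

## S3. The twin principle

We first show that, in a function space of dimension $O(k)$, a function that is very small at most test points is small at most training points.

**Lemma S3.1.** *For all $L\ge1$ and $\alpha>0$ there are $\gamma\in(0,1/4)$ and $k_0$ such that the following holds. If $k\ge k_0$ and $\mathcal V$ is a linear space of functions of dimension at most $Lk$, then for every $P$,*
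$$\mathbb P\Big(\sup\{P_k(|g|>1):\ g\in\mathcal V,\ P(|g|>\gamma)\le\gamma\}>2\alpha\Big)\le e^{-2\alpha^2k}.$$

*Proof.* By McDiarmid's inequality it suffices to bound the expected supremum by $\alpha$. Let $g$ attain the supremum. Fix a small $\theta>0$ and draw $N=\lceil Lk/\theta\rceil$ further independent points $x_j'$. Define
$$\|h\|_*^2=\sum_jh(x_j')^2,\qquad G=\{x:\ |h(x)|\le\|h\|_*\text{ for all }h\in\mathcal V\}.$$
A point $x$ lies outside $G$ exactly when its leverage among $x,x_1',\dots,x_N'$ exceeds $1/2$. The leverages sum to at most $Lk$, so exchangeability gives $\mathbb P(x\notin G)\le2\theta$.

From now on, replace every function by its product with $1_G$. Then $\|\cdot\|_*$ is a Hilbert norm, and $h(x)=\langle h,\chi(x)\rangle_*$ with $\|\chi(x)\|_*\le1$. Let $U$ be spanned by the directions that deflate $\chi$ by $\lceil\theta k\rceil$ directions, conditionally on the $x_j'$.

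Let $O=\{j:|g(x_j')|>\gamma\}$. With probability at least $1-\sqrt\gamma$ we have $|O|\le\sqrt\gamma N$. Write $g=g_1+g_2$, where $g_2$ is the projection of $g$ onto
$$U_O=U+\operatorname{span}\{\chi(x_j'):j\in O\}.$$
The function $g_1$ vanishes at $x_j'$ for $j\in O$. Hence $\|g_1\|_*^2=\langle g_1,g\rangle_*\le\gamma\sqrt N\|g_1\|_*$. Since also $g_1\perp U$, (T1) and (S.2) give
$$P|g_1|\le\gamma\sqrt{N/(\theta k)},\qquad\mathbb E\,P_k|g_1|\le3\gamma\sqrt{N/(\theta k)}.$$

For $\gamma$ small and $k$ large, there are at most $e^{\theta k}$ sets $O$ of size at most $\sqrt\gamma N$, and each has $\dim U_O\le3\theta k$. By Sauer's lemma, the sets $\{|h|>1/2\}$ with $h$ in one of these spaces have at most $e^{C\theta\log(1/\theta)k}$ traces on $k$ points. So (T4) applies to them, conditionally on the $x_j'$.

The original function $g$ satisfies
$$P_k(|g|>1)\le P_k(G^c)+2P_k|g_1|+P_k(|g_2|>1/2),$$
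and $P(|g_2|>1/2)\le\gamma+4P|g_1|$. The expected supremum is therefore at most
$$2\theta+C\sqrt{\theta\log(1/\theta)}+\sqrt\gamma+\gamma+10\gamma\sqrt{N/(\theta k)}.$$
Choose $\theta$ and then $\gamma$ small. ∎

The next result allows a small exceptional set $J$ of training points, whose coefficients may be arbitrarily large.

**Proposition S3.2 (twin principle).** *For every $\varepsilon\in(0,1)$ there is $\varepsilon'\in(0,\varepsilon)$ with the following property.*

*Let $\phi=v+\zeta$ be a splitting and let $k=n-O(1)$. For each $J\subset\{1,\dots,k\}$, let $U_J$ be a subspace that depends only on $(x_i)_{i\in J}$, with dimension $O(n)$ uniformly. Let a set $J$ and vectors $w_l=w_l'+w_l''$, $l=1,2,3$, be functions of the sample with*
$$w_l'\in U_J,\qquad\|w_l''\|=O_P(\sqrt n),\qquad\langle w_l,\phi(x)\rangle=O_P(1).$$
*Let $\mathcal A$ be deterministic sets and $t_l$ real numbers. Suppose the event*
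$$\{x\in\mathcal A,\ \ \langle w_l,\phi(x)\rangle\le t_l+\varepsilon\text{ for all }l\}\tag{S.3}$$
*is negligible. Let $Z$ be the number of $i\le k$ such that $x_i\in\mathcal A$ and*
$$\langle w_l,\phi_i\rangle-\langle w_l'',\zeta_i\rangle\le t_l\quad\text{for all }l.$$
*Then $\mathbb P(|J|\le\varepsilon'n,\ Z>\varepsilon n)\to0$.*

*Proof.* Put $\alpha=\varepsilon/15$. Choose $\varepsilon'\le\alpha$ so that there are at most $e^{\alpha^2n/2}$ sets $J$ of size at most $\varepsilon'n$. Fix $\beta>0$, and choose $B$ with $\mathbb P(\max_l\|w_l''\|>B\sqrt n)\le\beta$. All statements below are for large $n$.

*Step 1: reduction to dimension $O(n)$.* Choose $\tau$ with $\tau/\alpha+3B\tau/\alpha^2\le\beta$. Take $V$ from the definition of a splitting, and let $H=\{\operatorname{dist}(v,V)\le\tau\}$. Enlarge $V$ by deflating $\Pi_{V^\perp}v\,1_H$ by $n$ directions, and put $\xi=\Pi_{V^\perp}v\,1_H$ for the enlarged space. By (S.2) and Markov's inequality, the following holds with probability at least $1-\beta$:
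$$\#\{i:x_i\notin H\}\le\alpha n,\qquad\sup_{\|u\|\le B\sqrt n}\#\{i:|\langle u,\xi_i\rangle|>\alpha\}\le\alpha n.\tag{S.4}$$
Define $g_l=(\langle w_l',\phi\rangle+\langle w_l'',\Pi_Vv\rangle)1_H$. On $H$,
$$\langle w_l,\phi\rangle=g_l+\langle w_l'',\xi\rangle+\langle w_l'',\zeta\rangle.\tag{S.5}$$
In particular, $g_l(x)=O_P(1)$. The $g_l$ lie in a linear space $\mathcal V_J$ determined by $(x_i)_{i\in J}$, of dimension at most $Ln/2$ for a constant $L$.

*Step 2: a net.* Take $\gamma$ from Lemma S3.1 for $(L,\alpha)$. Let $\mathcal C_J$ be the set of all tuples $(w_l',w_l'')_{l\le3}$ such that
$$w_l'\in U_J,\qquad\|w_l''\|\le B\sqrt n,\qquad\mathbb P_x(|g_l|>T)\le\gamma/3,$$
and such that (S.3) has $\mathbb P_x$-probability at most $\delta_n$. For a large constant $T$ and a suitable sequence $\delta_n\to0$, our random tuple lies in $\mathcal C_J$ with probability at least $1-3\beta$.

Now fix a deterministic $J$ with $|J|\le\varepsilon'n$, and condition on $(x_i)_{i\in J}$. This makes $\mathcal C_J$ and $\mathcal V_J$ deterministic. By (T3), the functions of $\mathcal V_J$, clipped to $[-T,T]$, can be divided into $e^{O(n)}$ cells of $L^1(P)$-diameter at most $\alpha\gamma^2/3$. For each triple of cells that occurs in $\mathcal C_J$, pick one tuple from $\mathcal C_J$. This gives a net of size $e^{O(n)}$. Every tuple in $\mathcal C_J$ has a representative $(\tilde w_l',\tilde w_l'')$ in the net with
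$$\mathbb P_x(|g_l-\tilde g_l|>\alpha\gamma)\le\gamma\quad\text{for all }l.$$

*Step 3: union bounds.* Apply Lemma S3.1 to the at least $n/2$ points outside $J$. With conditional probability at least $1-e^{-\alpha^2n}$, every such difference $g_l-\tilde g_l$ exceeds $\alpha$ in absolute value at no more than $2\alpha n$ of these points.

Call a point *bad* for a tuple of the net if it satisfies (S.3) for that tuple, or if $|\langle\tilde w_l'',\zeta\rangle|>\alpha$ for some $l$. Since $\zeta$ is diffuse, a point is bad with probability at most a deterministic $\delta_n'\to0$. So the probability that some tuple of the net has more than $\alpha n$ bad points outside $J$ is at most
$$e^{O(n)}\,2^n\,(\delta_n')^{\alpha n}\le e^{-n}.$$
By the choice of $\varepsilon'$, both conclusions hold for all admissible $J$ simultaneously with probability tending to one.

*Step 4: conclusion.* Work on the intersection of the events above, and suppose $|J|\le\varepsilon'n$. Discard $J$, the exceptions in (S.4) for the six vectors $w_l'',\tilde w_l''$, and the exceptions in Step 3. This removes at most $15\alpha n=\varepsilon n$ indices. For every remaining $i$, (S.5) gives
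$$\big|\langle w_l,\phi_i\rangle-\langle w_l'',\zeta_i\rangle-\langle\tilde w_l,\phi_i\rangle\big|\le4\alpha<\varepsilon .$$
Since $x_i$ is not bad, it is not counted in $Z$. The probability in question is thus at most $4\beta+o(1)$, and $\beta$ was arbitrary. ∎

## S4. Proof of Theorem 3.1

### S4.1. Preliminaries

We first show that the margin condition bounds the scores.

**Lemma S4.1.** *In model (G), suppose $\operatorname{dist}(x,V_0)=O_P(1)$ with $\dim V_0=o(n)$, and let $k_n\le n$ with $k_n/n\to1$. Let $w$ be a function of the sample with $\|w\|=O_P(\sqrt n)$. If $y_i\langle w,x_i\rangle\ge0$ for all $i\le k_n$ with probability tending to one, then $\langle w,x\rangle=O_P(1)$.*

*Proof.* Fix a small $\theta>0$. Choose $B$ such that $H=\{\operatorname{dist}(x,V_0)\le B\}$ has probability at least $1-\theta$. Enlarge $V_0$ to $V$ by deflating $\Pi_{V_0^\perp}x\,1_H$ by $\lceil\theta n\rceil$ directions. Put $\xi=\Pi_{V^\perp}x\,1_H$ and $g(x)=\langle w,\Pi_Vx\rangle$.

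By (T1) and (S.2), both $\langle w,\xi\rangle$ and $n^{-1}\sum_i|\langle w,\xi_i\rangle|$ are $O_P(1)$. So for large $T$, the expected fraction of $i\le k_n$ with $y_ig(x_i)<-T$ is at most $4\theta$. Since $\dim V\le2\theta k_n$, (T4) gives
$$\mathbb E\Big[\tfrac{1-|m(x)|}2\,1\{|g(x)|>T\}\Big]\le\mathbb P(yg(x)<-T)\le C\sqrt{\theta\log(1/\theta)}.$$
By (2.1), $\limsup_n\mathbb P(|g(x)|>T)$ is bounded by a quantity that tends to zero with $\theta$. Finally, $\langle w,x\rangle=g(x)+\langle w,\xi\rangle$ on $H$. ∎

Write $\hat w_k=\sum_{i\le k}a_iy_ix_i$. If the multipliers $a_i$ are not unique, take those of minimal Euclidean norm, so that they are exchangeable. We use a leave-one-out bound related to the span bound of Vapnik and Chapelle (2000):
$$a_k\,d_{k-1}(x_k)^2\le\big(1-y_kf_{k-1}(x_k)\big)_+,\qquad|a_k|\,d_{k-1}(x_k)^2\le1+|f_{k-1}(x_k)|.\tag{S.6}$$
To prove it, note that $\hat w_{k-1}$ is the point of least norm in a convex set containing $\hat w_k$. With $a_i\ge0$ and complementary slackness, this gives
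$$a_k^2d_{k-1}(x_k)^2\le\|\hat w_k-\hat w_{k-1}\|^2\le\langle\hat w_k-\hat w_{k-1},\hat w_k\rangle\le a_k\big(1-y_kf_{k-1}(x_k)\big).$$
For $w_{\rm LS}$ we have $a_kd_{k-1}(x_k)^2=1-y_kf_{k-1}(x_k)$, so (S.6) holds as well. Under (ii), the proof below uses nothing else about the classifier except $y_if_k(x_i)\ge1$.

Multiply $x$ and $y$ by $\operatorname{sgn}m(x)$, with $\operatorname{sgn}0=1$. This changes neither the classifier nor (NO), and the wrong label is now $-1$. Condition (2.1) has the following consequence.

(∗) If an event determined by $x_k$ and the other observations has probability at least $c$, then for large $n$ its intersection with $\{y_k=-1\}$ has probability at least some $c'(c)>0$.

We assume that for some $\varepsilon_0>0$,
$$\mathbb P(f_n(x)\le-1+\varepsilon_0)\to0,\tag{S.7}$$
and deduce (NO). Condition (NO) says that the numerical sequence
$$\inf_W\Big\{\frac{\dim W}n+\mathbb P(x\in W)+\mathbb E\min\Big(1,\sum_i\langle u,u_i\rangle^2\Big)\Big\}$$
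tends to zero. It is therefore enough to prove it along a further subsequence of any given subsequence, and we pass to subsequences freely.

Suppose first that $\sigma_n=0$ along a subsequence. Then $\mathbb P(x\in V_0)\to1$, so $V^*=V_0$ gives a splitting of $x$. Apply Proposition S3.2 with $J=\{i:x_i\notin V_0\}$, $U_J=V_0+\operatorname{span}(x_i:i\in J)$, $w_1'=\hat w$ and $t_1=-1$, all other vectors and thresholds being zero. A positive fraction of the sample has $y_i=-1$, and hence score at most $-1$. This contradicts (S.7).

We may thus rescale so that $\sigma_n=1$. Under either hypothesis of the theorem, (BS) holds, and
$$a_k=O_P(1)\quad\text{for }k=n-j\text{ with }j\text{ fixed},\tag{S.8}$$
where $a_k$ is the last multiplier of $\hat w_k$. Under (ii), (S.8) follows from (S.6). Under (i), we have $\sum_ia_i=\|\hat w_k\|^2\le\|\hat w\|^2$. This gives (S.8) by exchangeability, and (BS) by Lemma S4.1.

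Fix a splitting $x=v+\zeta$ with $V^*\supset V_0$, and put $s=\|\zeta\|^2=O_P(1)$.

### S4.2. Adding one mislabeled point

**Lemma S4.2.** *Let $k=n-j$ with $j$ fixed. Let $\psi(x)$ have norm at most one and admit a splitting. For $l=2,3$ and $k'\in\{k-1,k\}$, let $b_{l,k'}$ be a symmetric function of $x_1,\dots,x_{k'}$. Suppose that $\|b_{l,k'}\|=O_P(\sqrt n)$, that $\langle b_{l,k},\psi(x)\rangle=O_P(1)$, and that $\|b_{l,k}-b_{l,k-1}\|\le\Delta_l$ whenever $x_k\in\mathcal A$. If the event*
$$\{x_k\in\mathcal A,\ \ y_k=-1,\ \ a_ks_k\le t_1,\ \ \langle b_{l,k-1},\psi_k\rangle\le t_l\text{ for }l=2,3\}$$
*is not negligible, then for every $\varepsilon>0$ neither is*
$$\{x\in\mathcal A,\ \ 1+f_k(x)\le t_1+\varepsilon,\ \ \langle b_{l,k},\psi(x)\rangle\le t_l+\Delta_l+\varepsilon\text{ for }l=2,3\}.$$

*Proof.* Let the first event have probability at least $c>0$ infinitely often. It suffices to prove the claim with $2\varepsilon$ in place of $\varepsilon$, for $\varepsilon<c/5$. Take $\varepsilon'$ from Proposition S3.2 and put
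$$J=\{i\le k:\ |a_i|>B,\ \text{or }\operatorname{dist}(x_i,V_0)>B,\ \text{or }x_i\notin G_n\}.$$
By (S.8) we can choose $B$ so that $\mathbb P(k\in J)\le\varepsilon\varepsilon'$. Then $\mathbb P(|J|>\varepsilon'n)\le\varepsilon$.

Enlarge $V_0$ to $V'\subset V^*$ by deflating $\Pi_{V_0^\perp}v\,1\{\operatorname{dist}(x,V_0)\le B\}$ by $n$ directions. Define
$$w_1''=\sum_{i\notin J}a_iy_i\,\Pi_{V'^\perp}x_i,\qquad w_1'=\hat w_k-w_1''.$$
Then $w_1'\in V'+\operatorname{span}(x_i:i\in J)$, and $\|w_1''\|=O_P(\sqrt n)$ by (S.2). Since $\langle\Pi_{V'^\perp}x_j,\zeta_i\rangle=\langle\zeta_j,\zeta_i\rangle$, Lemma S2.1(b) gives
$$\sum_{i\notin J}|\langle w_1'',\zeta_i\rangle-a_iy_is_i|=o_P(n).$$
By exchangeability, the term with $i=k$ is $o_P(1)$. If $y_k=-1$, then $f_k(x_k)\le-1$. So on the first event, when $k\notin J$,
$$1+f_k(x_k)-\langle w_1'',\zeta_k\rangle\le a_ks_k+o_P(1)\le t_1+o_P(1).$$

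For $l=2,3$, take $w_l'=0$ and $w_l''=b_{l,k}$. Write the splitting of $\psi$ as $v^\psi+\zeta^\psi$. By Lemma S2.1(a), on the first event,
$$\langle b_{l,k},\psi_k-\zeta_k^\psi\rangle\le\langle b_{l,k-1},v_k^\psi\rangle+\Delta_l\le t_l+\Delta_l+o_P(1).$$

Consider Proposition S3.2 for $\phi=(x,\psi)$, with thresholds $t_1-1+\varepsilon$ and $t_l+\Delta_l+\varepsilon$. We have shown that the index $k$ is counted in $Z$ with probability at least $c-2\varepsilon$ infinitely often. By exchangeability, $\mathbb EZ\ge(c-2\varepsilon)k$ for these $n$. If the second event were negligible, the proposition would give $\mathbb EZ\le(2\varepsilon+o(1))n$, a contradiction. ∎

With $\psi=0$, the lemma and (S.7) show that $\{y_n=-1,\ a_ns_n\le\varepsilon_0/2\}$ is negligible. By (∗) and (S.8), $s$ cannot have asymptotic mass at zero. By (∗), (S.6) and (BS), $d_{n-1}(x)$ cannot have asymptotic mass at infinity. Thus
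$$1/s=O_P(1),\qquad d_{n-1}(x)=O_P(1).\tag{S.9}$$

### S4.3. A change of metric

We normalize $v$ by a regularized scatter matrix in the style of Ollila and Tyler (2014). Over positive definite matrices $S$ on $V^*$, minimize
$$2n\,\mathbb E\log\frac{1+v^\top Sv}{1+\|v\|^2}+\operatorname{tr}S-\log\det S.$$
Choose $K$ with $2n\,\mathbb P(\|v\|^2>K)\le1/2$. The first term is at least $-2n\log(1+K)+\frac12\log\min(1,\lambda_{\min}(S))$. So the objective is coercive and has a minimizer. Put $A=S^{1/2}$ and $\hat v=Av/\sqrt{1+\|Av\|^2}$. Stationarity gives
$$2n\,\mathbb E\hat v\hat v^\top=I-S.\tag{S.10}$$
In particular, $\|A\|\le1$ and $\|\mathbb E\hat v\hat v^\top\|\le1/(2n)$. Pass to a subsequence along which $\mathbb E\|\hat v\|^2\to\theta$.

Suppose that $\theta=0$. Let $W$ be spanned by the eigenvectors of $S$ with eigenvalue below $1/2$. By (S.10), $\dim W=o(n)$. Also $\|\Pi_{W^\perp}v\|^2\le2\|Av\|^2=o_P(1)$. Choose $\tau_n\to0$ with $\mathbb P(\|\Pi_{W^\perp}v\|\le\tau_n)\to1$. Enlarge $W$ inside $V^*$ by deflating this truncated vector by $\lceil\tau_nn\rceil$ directions. Then $\Pi_{W^\perp}x=\Pi_{W^\perp}v+\zeta$ is diffuse and has norm at least $\sqrt s$. By (S.9) and Lemma S2.2, (NO) holds.

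It remains to rule out $\theta>0$.

### S4.4. A lower bound on the distance to the span

For $B\ge1$, let $\mathcal A=\{x:\|Av\|\le B,\ 1/B\le s\le B\}$. For $k=n-O(1)$, define
$$F_k=\operatorname{span}\{\hat v_i:i\le k,\ x_i\notin\mathcal A\},\qquad Q_k=I-\Pi_{F_k},$$
$$H_k=\sum_{i\le k}Q_k\hat v_i\hat v_i^\top Q_k,\qquad N_k(x)=\hat v^\top H_k\hat v .$$
The quantity $N_k$ plays the role of the number of neighbors in Section 4. From (S.10),
$$\mathbb EN_k\le\tfrac12,\qquad\mathbb E\|H_k\|_F^2\le2n,\qquad\mathbb E\|\Pi_{F_k}\hat v\|^2\le\tfrac12\mathbb P(x\notin\mathcal A).\tag{S.11}$$

**Lemma S4.3.** *For fixed $B$,*
$$(1+\|Av\|^2)\big(\|Q_k\hat v\|^2-o_P(1)\big)^2\le\big(2(d_k(x)^2-s)+o_P(1)\big)\big(1+8B^3N_k+o_P(1)\big).$$

*Proof.* Let $\sum_ir_ix_i$ be the projection of $x$ onto the span of $x_1,\dots,x_k$. Let $\zeta^\parallel$ be the projection of $\zeta$ onto the span of $\zeta_1,\dots,\zeta_k$. By Lemma S2.1(a), $\|\zeta^\parallel\|=o_P(1)$. Every $h$ in the latter span satisfies $\|\zeta-h\|^2\ge s-2\|\zeta^\parallel\|^2+\frac12\|h\|^2$. Since $\|A\|\le1$, it follows that
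$$\Big\|Av-\sum_ir_iAv_i\Big\|^2+\Big\|\sum_ir_i\zeta_i\Big\|^2\le2(d_k(x)^2-s)+o_P(1).\tag{S.12}$$

By (S.9), the direction of $\zeta$ is diffuse. Let $\Gamma$ be the Gram matrix of the directions of the $\zeta_i$. After deleting $o_P(n)$ rows and columns, it differs from the identity by $o_P(\sqrt n)$ in Frobenius norm. By interlacing, $\Gamma$ has $o_P(n)$ eigenvalues below $1/2$.

Let $D=\operatorname{diag}(s_i)$, with zeros replaced by ones. Let $\mathcal N$ be the image under $D^{-1/2}$ of the span of the eigenvectors for these small eigenvalues. Projecting $D^{1/2}r$ onto the remaining eigenvectors, we obtain $r'\in r+\mathcal N$ with
$$\Big\|\sum_ir_i\zeta_i\Big\|^2\ge\tfrac12\sum_is_ir_i'^2 .$$

Put $F'=F_k+\{\sum_ic_iAv_i:c\in\mathcal N\}$ and $R=\Pi_{F'}-\Pi_{F_k}$. The projection $R$ has rank $o_P(n)$ and is independent of $x$. The vector $u=Q_k\hat v-R\hat v$ is orthogonal to $F'$, so
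$$\langle u,Av\rangle=\Big\langle u,Av-\sum_ir_iAv_i\Big\rangle+\sum_{i:x_i\in\mathcal A}r_i'\langle u,Av_i\rangle .$$
On $\mathcal A$ we have $(1+\|Av_i\|^2)/s_i\le2B^3$. By the Cauchy–Schwarz inequality, $\langle u,Av\rangle^2$ is therefore at most the left side of (S.12) multiplied by $1+4B^3u^\top H_ku$.

Next, $u^\top H_ku\le2N_k+2\hat v^\top RH_kR\hat v$. By (S.10) and (S.11),
$$\mathbb E_x[\hat v^\top RH_kR\hat v]\le\frac{\|R\|_F\|H_k\|_F}{2n}=o_P(1),\qquad\mathbb E_x\|R\hat v\|^2=o_P(1).$$
Finally, $\langle u,Av\rangle=\sqrt{1+\|Av\|^2}\,(\|Q_k\hat v\|^2-\|R\hat v\|^2)$. ∎

We deduce that $\|Av\|=O_P(1)$ along a subsequence. Pass to a subsequence on which $\|Av\|$ converges in law in $[0,\infty]$, and suppose the limit has mass $\beta>0$ at infinity. By (S.9) we can fix $B$ with $\limsup_n\mathbb P(x\notin\mathcal A)\le9\beta/8$. Take $k=n-1$. By (S.11),
$$\mathbb P(\|\Pi_{F_k}\hat v\|^2>3/4)\le3\beta/4+o(1).$$
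If $\|Av\|>3$, then $\|\hat v\|^2>9/10$. So for every $T\ge3$, with probability at least $\beta/4-o(1)$, we have both $\|Av\|>T$ and $\|Q_k\hat v\|^2\ge1/10$. But the right side of Lemma S4.3 is $O_P(1)$ by (S.9) and (S.11). This is a contradiction for large $T$.

### S4.5. The iteration

Suppose that $\theta>0$. We can now fix $B$ with $\limsup_n\mathbb P(x\notin\mathcal A)\le\theta/4$. By (S.11), $\mathbb E[\|Q_k\hat v\|^21_{\mathcal A}]\ge\theta/2$ for large $n$. Using Markov's inequality for $N_k$, we get
$$\mathbb P\big(x\in\mathcal A,\ \|Q_k\hat v\|^2\ge\theta/4,\ N_k\le4/\theta\big)\ge\theta/8 .$$
By (BS), there is a single $T$ such that $\limsup_n\mathbb P(|f_{n-j}(x)|>T)\le\theta/16$ for every fixed $j$. Indeed, otherwise a diagonal argument would give a sequence $k_n$ that violates (BS).

Pass to a subsequence along which
$$\psi(x)=2^{-1/2}(\hat v\hat v^\top,\|\hat v\|^2)$$
has a splitting, where matrices carry the Frobenius norm. Put $b_{2,k}=\sqrt2(\Pi_{F_k},-1)$ and $b_{3,k}=\sqrt2(H_k,0)$. Then
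$$\langle b_{2,k},\psi\rangle=-\|Q_k\hat v\|^2,\qquad\langle b_{3,k},\psi\rangle=N_k .$$
If $x_k\in\mathcal A$, then $F_k=F_{k-1}$ and $\|H_k-H_{k-1}\|_F\le1$. Together with (S.11), this verifies the hypotheses of Lemma S4.2 with $\Delta_2=0$ and $\Delta_3=\sqrt2$.

Let $K$ be an integer, to be chosen below. Put $\varepsilon=\min\{1/2,\ \theta/(8K),\ \varepsilon_0/(2K)\}$ and $k_j=n-K+j$. For $0\le j\le K$, define
$$\mathcal E_j=\Big\{x\in\mathcal A,\ \ 1+f_{k_j}(x)\le T_j,\ \ \|Q_{k_j}\hat v\|^2\ge\tfrac\theta4-j\varepsilon,\ \ N_{k_j}\le\tfrac4\theta+2j\Big\},$$
where $T_0=1+T$ and the later $T_j$ are defined below. The event $\mathcal E_0$ is not negligible, whatever $K$ is.

By Lemma S4.3, on $\mathcal E_j$ and outside a negligible event,
$$d_{k_j}(x)^2-s\ge\frac c{j+1},$$
where $c>0$ depends only on $\theta$ and $B$. Since $s\le B$ on $\mathcal A$,
$$\frac s{d_{k_j}(x)^2}\le\rho_j:=\Big(1+\frac c{B(j+1)}\Big)^{-1}.$$

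Suppose that $\mathcal E_j$ is not negligible and $j<K$. Let the test point be the next observation $x_k$, with $k=k_j+1$, and intersect with $\{y_k=-1\}$. By (∗), the resulting event is not negligible. On it, (S.6) gives $a_ks_k\le\rho_jT_j$ outside a negligible event. Lemma S4.2 now shows that $\mathcal E_{j+1}$ is not negligible, with $T_{j+1}=\rho_jT_j+\varepsilon$.

Since the harmonic series diverges, we can choose $K$ with $T_0\prod_{j<K}\rho_j\le\varepsilon_0/2$. Then $T_K\le\varepsilon_0$, so the non-negligible event $\mathcal E_K$ is contained in $\{f_n(x)\le-1+\varepsilon_0\}$. This contradicts (S.7).

Hence $\theta=0$, and (NO) holds. The statement about benign overfitting follows from (2.2). ∎

## S5. Proofs of Theorem 3.3 and Corollary 3.4

Rescale so that $\sigma_n=1$, and write $K=XX^\top$.

**Part (a).** We have $d_{n-1}(x_n)^2=1/(K^{-1})_{nn}\ge\lambda_{\min}(K)$, so (SS) holds. For either classifier and every $k\le n$, the squared norm is at most $n/\lambda_{\min}(K)$. Lemma S4.1 gives (BS), and Theorem 3.1(ii) applies.

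**Part (b).** Take $W\supset V_0$ as in Lemma S2.2. Then $\zeta=\Pi_{W^\perp}x$ is diffuse. Put $s=\|\zeta\|^2$. Fix $B$, let $\pi=\min(1/s,B)$, and work on the event $\lambda_{\min}(K)\ge1/B$. We bound $\|w\|^2$ from both sides.

For the upper bound, let $\mathbf y=(y_i)$ and $\mathbf m=(m(x_i))$. The vector $w^*+X^\top K^{-1}(\mathbf y-Xw^*)$ interpolates the labels. By (L),
$$\|w\|^2\le(\mathbf y-\mathbf m)^\top K^{-1}(\mathbf y-\mathbf m)+o_P(n).$$
Given $X$, the quadratic form has mean $\sum_i(1-m_i^2)(K^{-1})_{ii}$ and variance $O(B^2n)$. The number $1/(K^{-1})_{ii}$ is the squared distance from $x_i$ to the span of the other points. By Lemma S2.1(a), applied to the direction of $\zeta$, it is at least $(1-o_P(1))s_i$. It is also at least $1/B$. Hence
$$\|w\|^2\le n\,\mathbb E[\pi(1-m^2)]+o_P(n).\tag{S.13}$$

For the lower bound, let $g(x)=\langle w,\Pi_Wx\rangle$, and let $\bar g$ be $g$ clipped to $[-1,1]$. Fix $B'$ and put
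$$H=G_n\cap\{s\le B'\},\qquad\ell_i=(1-y_i\bar g(x_i))1_H(x_i),\qquad u=\sum_i\pi_i\ell_iy_i\zeta_i .$$
If $\ell_i>0$, the margin constraint gives $y_i\langle w,\zeta_i\rangle\ge\ell_i$. By Lemma S2.1(b) and $\pi s\le1$,
$$\|w\|^2\ge2\langle w,u\rangle-\|u\|^2\ge\sum_i\pi_i\ell_i^2-o_P(n).$$
Since $\dim W=o(n)$, (T3) and (T4) allow us to replace the sum by its expectation, uniformly in $g$. Thus
$$\|w\|^2\ge n\,\mathbb E_x\big[\pi1_H\big(1-m^2+(\bar g-m)^2\big)\big]-o_P(n).$$

Comparison with (S.13) gives
$$\mathbb E_x[\pi1_H(\bar g-m)^2]\le B\,\mathbb P(x\notin H)+o_P(1).$$
Let $B'\to\infty$ and use $1/\pi=O_P(1)$. This shows that $\bar g-m=o_P(1)$ on the event $\lambda_{\min}(K)\ge1/B$. Letting $B\to\infty$ removes that restriction. By (2.1), also $g-m=o_P(1)$. Lemma S2.1(a) gives $\langle w,\zeta\rangle=o_P(1)$, so $\langle w,x\rangle-m=o_P(1)$. The excess risk is at most $\mathbb E_x\min(1,|\langle w,x\rangle-m|)$, which tends to zero in probability.

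**Part (c).** We first note that $1/\operatorname{dist}(x,W)=O_P(1)$ for all deterministic $W$ of dimension $o(n)$. Otherwise there is $c>0$ such that, for every $\delta>0$ and along a subsequence, with probability tending to one, at least $cn$ sample points lie within distance $\delta$ of $W$. Their Gram matrix is the sum of a matrix of rank $o(n)$ and a positive semidefinite matrix with diagonal at most $\delta^2$. So $\lambda_{\min}(K)\le2\delta^2$, which contradicts (WC).

Consequently $\sum_{j>k}\lambda_j$ is bounded away from zero for every $k=o(n)$. Uniform integrability gives
$$\sum_{j>k}\lambda_j\le\lambda_{k+1}\dim V_0+O(1).$$
So (ER) is equivalent to $\lambda_{k+1}=o(1/n)$ for some $k=o(n)$.

If this holds, let $W$ be the sum of $V_0$ and the span of the $k$ leading eigenvectors. Then $\Pi_{W^\perp}x$ is diffuse and its norm is bounded below in probability. This gives (NO).

Conversely, assume (NO) and take $W$ and $\zeta$ as in part (b). Then
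$$\mathbb E\zeta\zeta^\top=\mathbb E[\zeta\zeta^\top1_{G_n}]+\mathbb E[\zeta\zeta^\top1_{G_n^c}].$$
The first matrix has norm $o(1/n)$. By uniform integrability, the second has trace at most $\tau_n^2$ for some $\tau_n\to0$. By (T1) and the Courant–Fischer theorem, $\lambda_{k+1}=o(1/n)$ for $k=\dim W+\lceil\tau_nn\rceil$. ∎

**Proof of Corollary 3.4.** We have $\mathbb Exx^\top=\Sigma+\mu\mu^\top$. By interlacing, (ER) holds for this matrix if and only if it holds for $\Sigma$. Necessity now follows from parts (a) and (c).

For sufficiency, let $\Sigma'=\Sigma+\sigma_n^2I/n$ and $\vartheta=\mu^\top\Sigma'^{-1}\mu$. The vector $w^*=(1-2\eta)\Sigma'^{-1}\mu/\vartheta$ satisfies
$$\langle w^*,\mu\rangle=1-2\eta,\qquad w^{*\top}\Sigma'w^*\le1/\vartheta\to0 .$$
Thus $\sigma_n^2\|w^*\|^2=o(n)$, and $\langle w^*,x\rangle-(1-2\eta)y^*\to0$ in $L^2$. Conditioning on $x$ gives (L) and (2.1). Parts (b) and (c) apply, and the Bayes risk tends to $\eta$. ∎

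## S6. Proof of Theorem 3.5

We use Theorem I of Amelunxen et al. (2014). Let $\mathcal K\subset\mathbb R^N$ be a closed convex cone, and let $\gamma$ be a standard Gaussian vector. Put $\Delta=\mathbb E\operatorname{dist}(\gamma,\mathcal K)^2$ and $a_\delta=\sqrt{8\log(4/\delta)}$. A uniformly random $D$-dimensional subspace meets $\mathcal K\setminus\{0\}$ with probability at most $\delta$ if $D\le\Delta-a_\delta\sqrt N$. It does so with probability at least $1-\delta$ if $D\ge\Delta+a_\delta\sqrt N$.

**The model.** For $t>1/(1-2\eta)$, define
$$\Psi(t)=\min_{r\ge0}\Big\{\eta\,\mathbb E(r-\gamma_1)_+^2+(1-\eta)\,\mathbb E\Big(-\frac{t-1}{t+1}r-\gamma_1\Big)_+^2\Big\}.$$
The derivative at $r=0$ is negative, so the minimizer is positive. It follows that $\Psi$ is strictly decreasing and $0<\Psi<1/2$.

Fix an integer $q>1/(1-2\eta)$. Let $\kappa=\kappa(q)$ be a large constant, and let $D=\lfloor\kappa(\Psi(q)+\Psi(2q))/2\rfloor$. Work in $\mathbb R\mu\oplus\mathbb R^n\oplus\mathbb R^{n^3}\oplus\mathbb R^D$.

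With probability $\kappa/n$ an observation is *rare*, and $z\sim\mathcal N(0,I_D/D)$ lies in the last block. Otherwise $z=\epsilon(e_I+e'_{I'})$, where the sign $\epsilon$ and the indices $I\le n$ and $I'\le n^3$ are independent and uniform. With probability tending to one, the indices $I'$ of the sample and of the test point are all distinct. Then $d_{n-1}(x)\ge1$ if $x$ is not rare, so (SS) holds.

**The rare observations force a large score.** Let $N$ be their number. As $n\to\infty$ and then $\kappa\to\infty$, we have $N/\kappa\to1$ in probability, and the fraction of flipped labels among them tends to $\eta$.

Let $t=\langle w,\mu\rangle$, and let $u$ be the last block of $w$. The rare constraints read $Gu\ge b(t)$, where $b_i(t)=1-y_iy_i^*t$. The matrix $G$ is Gaussian and independent of the flips. Put
$$\mathcal K_t=\{rb(t)+h:\ r\ge0,\ h\in\mathbb R_+^N\}.$$
Then $\operatorname{dist}(\gamma,\mathcal K_t)^2=\min_{r\ge0}\sum_i(rb_i(t)-\gamma_i)_+^2$. After division by $N$, these convex functions of $r$ converge pointwise to a coercive limit, so their minima converge to $\Psi(t)$. The minima are bounded by $\|\gamma\|^2/N$, so their expectations converge too.

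For $\kappa$ and then $n$ large, the following therefore holds with probability at least $1-1/q$. Some rare label is flipped, and the range of $G$ meets $\mathcal K_{2q}\setminus\{0\}$ but not $\mathcal K_q\setminus\{0\}$.

On this event, $t=q$ is infeasible. Since $\mathcal K_q\supset\mathbb R_+^N$, a nonzero point of the range in $\mathcal K_{2q}$ has $r>0$, so $t=2q$ is feasible. The feasible values of $t$ form an interval. The remaining constraints can always be met through the private coordinates $e'_{I'}$. Hence the data are separable and
$$\hat t:=\langle\hat w,\mu\rangle>q .$$
The feasible point just described also gives $\|\hat w\|^2\le4q^2+(1+2q)^2n+O_P(1)$. So on this event, $\|\hat w\|\le3q\sqrt n$ except with probability tending to zero.

**The test error.** Let $n_j$ be the number of training points in cell $j$. Put
$$h_j=\langle\hat w,e_j\rangle=\sum_{i:I_i=j}a_iy_i\epsilon_i .$$
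If such a point has $a_i>0$, then $y_iy_i^*\hat t+y_i\epsilon_ih_j+a_i=1$. So every term with the same sign as $h_j$ has $a_i\le(1+\hat t-|h_j|)_+$. It follows that
$$|h_j|\le(1+\hat t)\frac{n_j}{n_j+1},$$
which is less than $\hat t$ whenever $n_j\le q$. At most $n/q$ cells have $n_j>q$. Thus $\hat w$ predicts $y^*$ except with probability at most $1/q+\kappa/n+n^{-2}$.

Now let $q=q_n\to\infty$ so slowly that these estimates remain valid, $3q_n\le\omega_n$ and $\kappa(q_n)=o(n)$. This proves the first three claims.

**Failure of (NO).** Let $W$ be deterministic with $\dim W=o(n)$. For an observation that is not rare, $\|\mathbb Ezz^\top\|\le2/n$. Hence $\|\Pi_Wz\|$ and $\langle z,\Pi_{W^\perp}\mu\rangle$ are $o_P(1)$.

With probability bounded away from zero, some training point has the same values of $I$, $\epsilon$ and $y^*$ as the test point. By symmetry, the first such point $x_i$ has the law of an observation that is not rare. Therefore
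$$\langle\Pi_{W^\perp}x,\Pi_{W^\perp}x_i\rangle=\|\Pi_{W^\perp}\mu\|^2+1+o_P(1).$$
Both vectors have norm at most $\sqrt3$. So the inner product of their directions is at least $1/3-o_P(1)$, and (NO) fails. ∎
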